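# Information-Theoretic Limits of Learning Random Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Random finite automata are a standard benchmark for learning from sparse data, yet the number of examples needed to learn one has not been determined. We determine it, including the leading constant. Consider a uniformly random automaton with $n$ states and $a\ge2$ letters, and let $\rho$ be the positive solution of $\rho=1-e^{-a\rho}$. We prove an all-or-nothing transition at $(a-1)\rho n\log_2n$ random labeled words. Below this threshold, no learner predicts better than chance, even with adaptive membership queries. Above it, the smallest consistent automaton has vanishing error. Label noise divides the threshold by the capacity of the noise channel. The result holds whenever the number of words of the relevant length is much larger than $n\log n$, and this condition is necessary. The main step concerns lossy compression: predicting a random automaton slightly better than chance requires as much information, to leading order, as describing it exactly.

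## 1 Introduction

Finite automata are the simplest models of a computation which tracks a hidden state along a sequence. Because learning them is intractable in the worst case, much of the study of automaton learning has turned to *random* targets. Lang (1992) found experimentally that a random automaton can be learned approximately from a vanishing fraction of its labeled words. The Abbadingo competition (Lang et al., 1998) then asked how sparse the training data can be made.

Counting suggests an answer. A random automaton with $n$ states has about $\rho n$ reachable states, and its function takes about $(a-1)\rho n\log_2n$ bits to describe. Each label supplies at most one bit. However, this argument shows neither that so many labels are necessary for prediction nor that they are sufficient. A learner need not identify the target, and a partial description might already predict well. In the other direction, the usual Occam bound guarantees error $\epsilon$ only after a further factor of order $1/\epsilon$ in the sample size.

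In this work, we prove that the counting estimate is the exact threshold for prediction. The optimal error tends to $1/2$ below it and to $0$ above it (Theorems 13 and 14). We also obtain the limiting log-loss, mutual information and rate-distortion function. These results concern information, and we do not claim that the threshold can be attained efficiently.

Both sides of the transition follow from one statement about lossy compression (Theorem 10). Outside a small exceptional set of automata, correlating with a fixed predictor is as unlikely, to leading exponential order, as computing a prescribed typical function. The difficulty is that the predictor is arbitrary and has no states which we could match with those of the target. We instead fit the future behavior of each state by a sparse combination of pieces of the predictor. Over a suitable window of time, these fits propagate along transitions almost unchanged. The fits at $o(n)$ states then confine nearly every transition outside a spanning forest to a short list of targets.

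## 2 Related Works

### 2.1 Learning Automata

Automata can be learned efficiently from membership and equivalence queries (Angluin, 1987). From examples alone, finding a smallest consistent automaton is NP-hard (Gold, 1978), and prediction is cryptographically hard (Kearns and Valiant, 1994). Average-case analysis begins with Trakhtenbrot and Barzdin (1973). Freund et al. (1997) learn automata with random labels from random walks, and we use their device of identifying a state by a *signature* of nearby labels. Angluin et al. (2010) prove statistical query lower bounds for random automata under adversarial input distributions. Recently, Cheng (2026) gave a polynomial-time learner for random automata from one label per word.

The VC dimension of $n$-state automata is $(a-1+o(1))n\log_2n$ (Ishigami and Tani, 1997). The resulting lower bound uses a worst-case target and input distribution. For a random target and uniform words, we are not aware of an earlier lower bound of order $n\log n$ for approximate prediction, with any constant.

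### 2.2 The Structure of Random Automata

Grusho (1973) showed that about $\rho n$ states are reachable. Berend and Kontorovich (2016) showed that the minimal equivalent automaton has the same size to leading order. Corollary 12 extends their conclusion from exact equivalence to any constant correlation. Our proof uses the mixing theorem of Bordenave et al. (2019), which we state in the appendix.

### 2.3 Information Theory

The cumulative excess log-loss of a Bayesian learner equals the information which it acquires (Haussler et al., 1994; Jeon and Van Roy, 2024). Jeon and Van Roy bound this quantity on both sides by a rate-distortion function. Those general bounds leave a constant factor, so we work with an exponential bound on the probability of low distortion. All-or-nothing transitions are known for sparse regression (Reeves et al., 2019) and sparse tensor PCA (Niles-Weed and Zadik, 2020), where the overlap of two independent signals has an explicit law. No such law is available for automata.

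Our fits are Lasso fits (Tibshirani, 1996), sparsified by Maurey's sampling argument (Pisier, 1981; Barron, 1993). We select the window of time by an energy increment argument, in the manner of Frieze and Kannan (1999).

## 3 A Framework for Learning Automata

### 3.1 Notation

The alphabet $\Sigma$ has fixed size $a\ge2$, and all limits are taken as $n\to\infty$. An event holds *with high probability* (whp) if its probability tends to one. For functions on $\Sigma^k$, we write
$$\langle g,g'\rangle=a^{-k}\sum_{w\in\Sigma^k}g(w)g'(w),\qquad\|g\|^2=\langle g,g\rangle.$$
For $y\in\Sigma^j$ with $j\le k$, the *restriction* $g|_y$ is the function $w\mapsto g(yw)$ on $\Sigma^{k-j}$. Note that $\langle g,g'\rangle$ is the average of $\langle g|_y,g'|_y\rangle$ over $y$. We use $h$ for the binary entropy in nats.

### 3.2 Data Generating Process

An automaton $\theta=(\tau,\lambda)$ consists of transitions $\tau:[n]\times\Sigma\to[n]$ and labels $\lambda:[n]\to\{\pm1\}$. All of these values are independent and uniform. We write $v\cdot w$ for the state reached from $v$ by reading the word $w$. The automaton computes $f_\theta(x)=\lambda(1\cdot x)$.

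An input $X$ is generated by drawing a length $L$ and then a uniform word in $\Sigma^L$, independently of $\theta$. The law of $L$ is arbitrary, subject to
$$\frac{a^L}{n\ln n}\to\infty\quad\text{in probability.}\tag{1}$$
The data $D_T$ consist of $T$ iid inputs $X_t$ and their labels $Y_t$. Each $Y_t$ equals $f_\theta(X_t)$, flipped independently with a fixed probability $q\in[0,1/2)$. We define
$$H=(a-1)\rho n\ln n,\qquad C=\ln2-h(q),\qquad T^*=H/C.$$

### 3.3 Error

A *predictor* is any function $\phi:\Sigma^*\to[-1,1]$. Its correlation and error are
$$\operatorname{cor}(\phi,\theta)=\mathbb E_X[\phi(X)f_\theta(X)],\qquad\operatorname{err}(\phi,\theta)=\frac{1-\operatorname{cor}(\phi,\theta)}2.$$
When $\phi$ takes values in $\{\pm1\}$, the error is the probability that $\phi$ and $f_\theta$ disagree.

## 4 Requisite Properties of Random Automata

By (1), we can choose integers $\omega\to\infty$ with $\omega\le\ln\ln n$ such that $\mathbb P(L\ge t_0+k_1)\to1$, where
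$$t_0=\lceil\log_an\rceil+\omega,\qquad k_0=\lceil\log_a\ln n\rceil+\omega,\qquad k_1=k_0+\omega^2.$$
We also set $s=\lceil na^{-\omega}\rceil$. Then $a^{k_1}=n^{o(1)}$ and $s\omega^2=o(n)$, and there are $e^{o(n)}$ subsets of $[n]$ of size at most $s$.

### 4.1 Exploration

The *exploration* from a set $R$ of roots is a breadth-first search which reveals one transition at a time, with ties broken in a fixed order. Initially, only the roots are discovered. A revealed transition is *closing* if its target was already discovered. The *depth-$d$* exploration stops once it has revealed all transitions out of states at distance less than $d$ from $R$. Given the past, each revealed target is uniform on $[n]$.

We assign *addresses* along the way. A root $u$ has address $(u,\emptyset)$. If a state $v$ has address $(u,w)$, then the transition $(v,\sigma)$ has address $(u,w\sigma)$. A transition which is not closing passes its address to its target. Distinct states have distinct addresses, and so do distinct transitions.

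### 4.2 Local Structure

**Lemma 1 (local sparsity).** *The following hold whp.*

1. *The depth-$k_1$ exploration from any two roots has at most two closing transitions.*
2. *For all $u,v$ and $j\le k_1$, at most two words of length $j$ lead from $u$ to $v$.*
3. *Every state has in-degree at most $\ln n$.*

*Moreover, for each $K\ge1$, with probability at least $1-(a^2+a)/K$:*

4. *For all $x$, every set of $xn$ states is the target of at most $\sqrt{Kx}\,n$ transitions.*

*Proof.* The depth-$k_1$ exploration from $i\in\{1,2\}$ roots reveals $n^{o(1)}$ transitions, each closing with conditional probability at most $n^{o(1)-1}$. It has more than $i$ closing transitions with probability at most $n^{o(1)-i-1}$. A union bound proves part 1 and shows that the exploration from each single root is a tree with at most one extra edge.

In such a graph, at most one path between two given states avoids the extra edge. A path which uses the extra edge is determined by its number of uses, and hence by its length. This proves part 2.

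In-degrees are $\mathrm{Binomial}(an,1/n)$, so part 3 follows from a union bound. Their squares have expected sum at most $(a^2+a)n$. Part 4 follows from Markov's inequality and Cauchy–Schwarz. ∎

The *signature* of a state $v$ at length $k$ is the function $r_k(v):w\mapsto\lambda(v\cdot w)$ on $\Sigma^k$. It satisfies
$$\|r_k(v)\|=1,\qquad r_k(v)|_y=r_{k-|y|}(v\cdot y).$$

**Lemma 2 (few signatures correlate with any function).** *For each $\eta>0$, there is $b=(\ln n)^{O(1)}$ such that whp, for all $k_0\le k\le k_1$ and all $g:\Sigma^k\to\mathbb R$ with $\|g\|\le2$,*
$$|\{v:\langle r_k(v),g\rangle\ge\eta\}|\le b.$$

*Proof.* Condition on transitions which satisfy parts 1–3 of Lemma 1, and let $\gamma=\eta^2/8$. For $v\ne v'$, write
$$\langle r_k(v),r_k(v')\rangle=M+Z,$$
where $M$ is the fraction of words with $v\cdot w=v'\cdot w$, and $Z$ is the contribution of the other words.

The variable $Z$ has mean zero and depends on at most $2a^k$ labels. By part 2, flipping one label changes it by at most $8a^{-k}$. McDiarmid's inequality gives $\mathbb P(Z>\gamma/2)\le\exp(-\gamma^2a^k/256)$. Since $a^k\ge a^\omega\ln n$, whp $Z\le\gamma/2$ for all $v,v',k$.

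Now read the same uniform word from $v$ and $v'$. If the walks first meet at step $i$, they use distinct transitions with a common target. One of these is closing in the exploration from $\{v,v'\}$. By parts 1 and 2, this has probability at most $8a^{-(i-1)}$. The probability of first meeting after step $j$ is therefore at most $16a^{-j}$.

Choose a constant $j$ with $16a^{-j}\le\gamma/2$. Then $\langle r_k(v),r_k(v')\rangle>\gamma$ implies $v\cdot w=v'\cdot w$ for some $w\in\Sigma^j$. Given $v$, at most $(a\ln n)^j$ states $v'$ have the latter property, including $v$ itself.

From any $N$ states with $\langle r_k(v),g\rangle\ge\eta$, we can thus greedily select $N'\ge N/(a\ln n)^j$ whose signatures have pairwise inner products at most $\gamma$. Summing over the selected states,
$$\eta N'\le\Big\langle\sum_vr_k(v),g\Big\rangle\le2\sqrt{N'+\gamma N'^2}.$$
Hence $N'\le8/\eta^2$, and the result follows. ∎

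### 4.3 Global Structure

Let $p_t$ be the law of $1\cdot W$ for uniform $W\in\Sigma^t$, given $\theta$. The following lemma is proved in the appendix.

**Lemma 3 (mixing).** *For each $K\ge1$, with probability at least $1-2/K-o(1)$, the random walk on $\theta$ has a stationary distribution $\pi$ with*
$$\sup_{t\ge t_0}\sum_v|p_t(v)-\pi(v)|=o(1),\qquad\text{and}\qquad\sum_vp_{t_0}(v)^2\le\frac Kn.$$

The next two results hold for all small sets of roots simultaneously. This will allow us to choose the roots after seeing the automaton.

**Lemma 4 (growth of explorations).** *Whp, uniformly over $|R|\le s$ and $i$, the first $i$ transitions revealed from $R$ have $n(1-e^{-i/n})+o(n)$ distinct targets.*

*Proof.* For fixed $R$, the targets form an initial segment of an iid uniform sequence of length $an$. The number of distinct values among its first $i$ terms has mean $n(1-e^{-i/n})+O(1)$. By McDiarmid's inequality, it deviates from its mean by $xn$ with probability at most $2e^{-2x^2n/a}$. For every fixed $x>0$, this survives a union bound over $i$ and the $e^{o(n)}$ choices of $R$. ∎

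A *coloring* is a map $\chi:R\times\{0,\dots,d\}\to\{0,1\}$. It gives the color $\chi(u,|w|)$ to a state or transition with address $(u,w)$. A *mismatch* is a closing transition whose color differs from that of its target.

**Lemma 5 (large color classes meet).** *Fix $\zeta>0$ and an integer $J\ge1$, and let $d=\omega+J$. Whp, the following holds for all $|R|\le s$ and all colorings. If the depth-$d$ exploration discovers at least $\zeta n$ states of each color, then it has at least $\zeta^2n/10$ mismatches.*

*Proof.* Fix $R$ and $\chi$, and consider the first time at which both classes contain at least $\zeta n/2$ states. Since $s=o(n)$, one class then contains fewer than $\zeta n/2+1$ states. For it to reach size $\zeta n$, at least $\lceil\zeta n/3\rceil$ further transitions must be revealed.

The color of a transition is known before its target. Each further transition is therefore a mismatch with conditional probability at least $\zeta/2$. The failure probability is at most
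$$\mathbb P\big(\mathrm{Binomial}(\lceil\zeta n/3\rceil,\zeta/2)<\zeta^2n/10\big)=e^{-\Omega(n)}.$$
There are at most $e^{o(n)}2^{s(d+1)}=e^{o(n)}$ pairs $(R,\chi)$, and the result follows. ∎

> **Summary**
> - Only polylogarithmically many signatures correlate with any one function.
> - The state distribution is nearly stationary after $t_0$ letters.
> - Every exploration from few roots grows at the same rate, and cannot keep two large color classes apart.

## 5 Lossy Compression of Random Automata

Fix $\delta,\epsilon\in(0,1)$, and define the constants
$$\kappa=\frac\delta4,\quad\eta=\frac{\kappa^3}{16},\quad K=\frac{2(a^2+a+2)}\epsilon,\quad c=\frac{\eta^2}K,\quad\xi=\frac{\epsilon(a-1)\rho}{2a+4},\quad\zeta=\min\Big\{\frac c2,\frac{\xi^2}K\Big\}.$$
The iterates of $x\mapsto1-e^{-ax}$ from $c$ converge to $\rho$. Choose $J$ such that the $(J-1)$th iterate exceeds $\rho-\xi/2$, and let $d=\omega+J$.

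Let $\mathcal T$ be the set of automata which satisfy Lemmas 1–5 with these constants. Then $\mathbb P(\theta\in\mathcal T)\ge1-\epsilon$ for large $n$. This set does not depend on any predictor.

### 5.1 Preliminary Results

Throughout this subsection, we fix a length $L\ge t_0+k_1$ and a function $\phi:\Sigma^L\to[-1,1]$. We say that $\theta$ is *captured* if $\theta\in\mathcal T$ and $\langle\phi,r_L(1)\rangle\ge\delta$. All asymptotic estimates are uniform over $L$, $\phi$ and captured $\theta$.

We first reduce the predictor to polynomially many pieces.

**Lemma 6 (few prefixes suffice).** *There is a set $\mathcal X\subseteq\Sigma^{L-k_1}$ of size at most $n^3$, not depending on $\theta$, with the following property. For every $r:\Sigma^{k_1}\to\{\pm1\}$, if $\langle\phi|_x,r\rangle\ge\delta/2$ for at least a fraction $n^{-2}$ of the prefixes $x$, then this holds for some $x\in\mathcal X$.*

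*Proof.* A set of $n^3$ independent uniform prefixes fails with probability at most $2^{a^{k_1}}e^{-n}<1$. ∎

For $k\le k_1$, define the dictionary
$$\mathcal A_k=\{0\}\cup\{\pm\phi|_{xy}:x\in\mathcal X,\ y\in\Sigma^{k_1-k}\}.$$
It has at most $n^4$ elements, each of norm at most one. Let $N_k(g)$ be the least sum of coefficients in a representation of $g$ as a nonnegative combination of elements of $\mathcal A_k$, with $N_k(g)=\infty$ if none exists. Restrictions of dictionary elements are again dictionary elements, so
$$N_{k-|y|}(g|_y)\le N_k(g).\tag{2}$$

We fit the signature of $v$ by maximizing
$$F_k(v,g)=2\langle r_k(v),g\rangle-\|g\|^2-2\kappa N_k(g).$$
This function is strongly concave on the span of $\mathcal A_k$. We denote its maximizer by $g_k(v)$ and its maximum by $\Psi_k(v)$. Since $F_k(v,0)=0$ and $F_k(v,g)\le2\|g\|-\|g\|^2$, we have $0\le\Psi_k(v)\le1$.

**Lemma 7 (properties of the fit).** *For all $\theta$, $v$ and $k\le k_1$:*

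1. $\langle r_k(v),g_k(v)\rangle\ge\Psi_k(v)=\|g_k(v)\|^2$.
2. *If $\langle r_k(v),A\rangle\ge\delta/2$ for some $A\in\mathcal A_k$, then $\Psi_k(v)\ge\kappa^2$.*
3. *There is $\hat g_k(v)=\frac1{\delta\omega}\sum_{i=1}^\omega A_i$, with $A_i\in\mathcal A_k$, such that $\|\hat g_k(v)-g_k(v)\|^2\le1/(\delta^2\omega)$.*
4. *For $j\le k$ and uniform $W\in\Sigma^j$,*
$$\mathbb E_W\big\|g_{k-j}(v\cdot W)-g_k(v)|_W\big\|^2\le\mathbb E_W\Psi_{k-j}(v\cdot W)-\Psi_k(v).$$

*Proof.* Write $g=g_k(v)$. Optimality under scaling of $g$ gives
$$\langle r_k(v),g\rangle=\|g\|^2+\kappa N_k(g),$$
which proves part 1. Part 2 follows from $F_k(v,\kappa A)\ge4\kappa^2-\kappa^2-2\kappa^2$.

The same identity gives $\kappa N_k(g)\le\|g\|-\|g\|^2\le1/4$. Hence $\delta g$ is the mean of a distribution on $\mathcal A_k$. An average of $\omega$ independent draws from this distribution has mean squared error at most $1/\omega$, which proves part 3.

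For part 4,
$$
\begin{aligned}
\Psi_k(v)&\overset{(a)}\le\mathbb E_WF_{k-j}(v\cdot W,g|_W)\\
&\overset{(b)}\le\mathbb E_W\Big[\Psi_{k-j}(v\cdot W)-\big\|g_{k-j}(v\cdot W)-g|_W\big\|^2\Big],
\end{aligned}
$$
where $(a)$ follows from (2) and the averaging of inner products over restrictions, and $(b)$ follows from strong concavity, since $F_{k-j}(v\cdot W,\cdot)+\|\cdot\|^2$ is concave. ∎

By part 4, the value of the fit is a bounded submartingale along a random walk. It must therefore be nearly constant over some window, and within that window the fit at a state predicts the fits at its descendants.

**Lemma 8 (a stable window).** *If $\theta$ is captured, there is $k\in[k_0,k_1-d]$ with the following properties. For $V\sim\pi$, we have $\mathbb E\Psi_k(V)\ge16\eta$. Uniformly over $j\le d$, for independent uniform $W\in\Sigma^j$,*
$$\mathbb E\big\|g_k(V\cdot W)-g_{k+j}(V)|_W\big\|^2+\mathbb E\big(\Psi_k(V\cdot W)-\Psi_{k+j}(V)\big)^2=o(1).\tag{3}$$

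*Proof.* Let $\Gamma_k=\mathbb E[\Psi_k(V)+\Psi_k(V)^2]\in[0,2]$. We have $V\cdot W\sim\pi$, and part 4 of Lemma 7 gives
$$\mathbb E[\Psi_k(V\cdot W)\mid V]\ge\Psi_{k+j}(V)\ge0.$$
The second term of (3) is thus at most $\mathbb E\Psi_k(V)^2-\mathbb E\Psi_{k+j}(V)^2$. By part 4 again, the whole left side is at most $\Gamma_k-\Gamma_{k+j}$. In particular, $\Gamma_k$ is nonincreasing in $k$. Among $\lfloor\omega^2/d\rfloor$ consecutive windows of length $d$, one satisfies $\Gamma_k-\Gamma_{k+d}\le2/\lfloor\omega^2/d\rfloor=o(1)$. This proves (3).

Since $\theta$ is captured, at least a fraction $\delta/2$ of the prefixes $x\in\Sigma^{L-k_1}$ satisfy $\langle\phi|_x,r_{k_1}(1\cdot x)\rangle\ge\delta/2$. States whose signatures fail the hypothesis of Lemma 6 account for at most $n\cdot n^{-2}$ of this fraction. All other states have $\Psi_{k_1}\ge\kappa^2$ by part 2 of Lemma 7. As $L-k_1\ge t_0$, Lemma 3 gives
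$$\mathbb E\Psi_k(V)\ge\mathbb E\Psi_{k_1}(V)\ge\kappa^2(\delta/2-o(1))\ge\kappa^3=16\eta.\qquad∎$$

Fix this $k$. Given roots $R$ and a threshold $z$, we assign to each pair $(u,w)$ with $u\in R$ and $|w|\le d$ a *forecast* and a color:
$$G(u,w)=\hat g_{k+|w|}(u)|_w,\qquad\chi(u,|w|)=\mathbf 1\{\Psi_{k+|w|}(u)\ge z\}.$$
Every forecast is a function on $\Sigma^k$. We call the pair *faithful* if
$$\|G(u,w)-g_k(u\cdot w)\|\le\eta\qquad\text{and}\qquad\chi(u,|w|)=\mathbf 1\{\Psi_k(u\cdot w)\ge z\}.$$
States and transitions in the exploration inherit forecasts, colors and faithfulness from their addresses.

**Lemma 9 (few roots forecast most transitions).** *If $\theta$ is captured, there are $|R|\le s$ and $z\in[4\eta,8\eta]$ with the following property. Let $S$ be the set of faithful states of color $1$ in the depth-$d$ exploration from $R$. Then at least $(1-\epsilon/2)(a-1)\rho n$ closing transitions are faithful and have their target in $S$.*

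*Proof.* **Choosing the roots.** Draw $s$ roots independently from $\pi$, and draw $z$ uniformly from $[4\eta,8\eta]$. The threshold separates two numbers $x,x'$ with probability at most $|x-x'|/(4\eta)$. By (3), part 3 of Lemma 7 and Markov's inequality, a random root and a uniform word of any length $j\le d$ form an unfaithful pair with probability $o(1)$. The expected number of unfaithful pairs is at most $2sa^d\cdot o(1)=o(n)$.

Let $U=\{v:\Psi_k(v)\ge8\eta\}$, so that $\pi(U)\ge8\eta$ by Lemma 8. By stationarity and part 2 of Lemma 1, the states which lead to $v$ in $\omega$ steps have $\pi$-mass at least $a^\omega\pi(v)/2$. Hence $v$ is within distance $\omega$ of $R$ with probability at least
$$1-e^{-n\pi(v)/2}\ge\tfrac13\min\{1,n\pi(v)\}.$$

Write $p=p_{t_0}$. By Lemma 3, $p(U)\ge7\eta$, and the states with $p(v)>K/(\eta n)$ have total $p$-mass at most $\eta$. Every other state satisfies $\min\{1/n,p(v)\}\ge\eta p(v)/K$. Therefore,
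$$\sum_{v\in U}\min\{1/n,\pi(v)\}\ge6c-o(1).$$
The expected number of states of $U$ within distance $\omega$ of $R$ is at least $(2c-o(1))n$. This number is at most $n$, so it is at least $cn$ with probability at least $c-o(1)$. By Markov's inequality, we can fix $R$ and $z$ for which it is at least $cn$ and only $o(n)$ pairs are unfaithful.

**Counting closing transitions.** Let $x_jn$ be the number of states within distance $j$ of $R$. Lemma 4 gives $x_{j+1}=1-e^{-ax_j}+o(1)$. Since $x_\omega\ge c$, the choice of $J$ gives $x_{d-1}\ge\rho-\xi$. The number of closing transitions is
$$ax_{d-1}n-(x_dn-|R|)\ge\big((a-1)\rho-a\xi-o(1)\big)n,$$
because $x\mapsto ax-1+e^{-ax}$ is increasing, is $a$-Lipschitz on $[0,1]$, and equals $(a-1)\rho$ at $\rho$.

**Discarding bad transitions.** A mismatch is either unfaithful itself or has an unfaithful target. By part 4 of Lemma 1, there are $o(n)$ mismatches. Faithful states in $U$ have color $1$, so at least $cn-o(n)\ge\zeta n$ discovered states have color $1$. By Lemma 5, fewer than $\zeta n$ have color $0$.

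At most $(\zeta+o(1))n$ discovered states thus lie outside $S$. They are the targets of at most $(\xi+o(1))n$ transitions, again by part 4 of Lemma 1. After removing these and the unfaithful transitions, at least
$$\big((a-1)\rho-(a+2)\xi\big)n=(1-\epsilon/2)(a-1)\rho n$$
closing transitions remain. ∎

### 5.2 Main Result

**Theorem 10 (weak prediction requires a full description).** *Assume (1). For all $\delta,\epsilon\in(0,1)$ and sufficiently large $n$, there is a set $\mathcal T$ with $\mathbb P(\theta\in\mathcal T)\ge1-\epsilon$ such that every fixed predictor $\phi$ satisfies*
$$\mathbb P\big(\theta\in\mathcal T,\ \operatorname{cor}(\phi,\theta)\ge\delta\big)\le e^{-(1-\epsilon)H}.$$

*Proof.* We first fix a length $L\ge t_0+k_1$ and bound the probability that $\theta$ is captured.

A *certificate* consists of an integer $k\in[k_0,k_1-d]$, a root set $R$ of size at most $s$, a set $S\subseteq[n]$, and functions $\hat g_{k+j}(u)$ for $u\in R$ and $0\le j\le d$. Each of these functions is $1/(\delta\omega)$ times a sum of $\omega$ elements of $\mathcal A_{k+j}$. The dictionaries do not depend on $\theta$, and the number of certificates is at most
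$$n\cdot4^n\cdot n^{4\omega s(d+1)}=e^{o(n\ln n)}.$$

Fix a certificate, and run the depth-$d$ exploration from $R$ on an unconditioned random automaton. The certificate determines the forecast $G$ of every address. Just before a transition $e$ is revealed, form the list
$$\Lambda(e)=\{v\in S:\ v\text{ is already discovered and }\|G(v)-G(e)\|\le2\eta\}.$$
Call $e$ a *hit* if $|\Lambda(e)|\le b$ and its target lies in $\Lambda(e)$, where $b$ is the bound of Lemma 2. The list is determined by the past, so each transition is a hit with conditional probability at most $b/n$. For $N=\lceil(1-\epsilon/2)(a-1)\rho n\rceil$,
$$\mathbb P(\text{at least }N\text{ hits})\le2^{an}(b/n)^N=e^{-(1-\epsilon/2-o(1))H}.\tag{4}$$

Now let $\theta$ be captured, and take the certificate supplied by Lemmas 7–9. Consider a faithful closing transition $e$ with target $v\in S$. Both $G(e)$ and $G(v)$ are within $\eta$ of $g_k(v)$, so $v\in\Lambda(e)$ and $\|G(e)\|\le2$. Every $v'\in\Lambda(e)$ satisfies
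$$
\begin{aligned}
\langle r_k(v'),G(e)\rangle&\overset{(a)}\ge\langle r_k(v'),g_k(v')\rangle-3\eta\\
&\overset{(b)}\ge\Psi_k(v')-3\eta\\
&\overset{(c)}\ge\eta,
\end{aligned}
$$
where $(a)$ follows from the definition of $\Lambda(e)$ and the faithfulness of $v'$, $(b)$ follows from part 1 of Lemma 7, and $(c)$ holds because $v'$ is faithful and has color $1$. Lemma 2 gives $|\Lambda(e)|\le b$, so $e$ is a hit.

By Lemma 9, every captured automaton has at least $N$ hits for some certificate. A union bound and (4) give
$$\mathbb P(\theta\text{ is captured})\le e^{-(1-\epsilon/2-o(1))H},$$
uniformly over $\phi$ and $L\ge t_0+k_1$.

For a random length, we apply this bound, and define $\mathcal T$, with $\delta/2$ in place of $\delta$. If $\operatorname{cor}(\phi,\theta)\ge\delta$, then the lengths $L\ge t_0+k_1$ at which the correlation is at least $\delta/2$ have probability at least $\delta/2-o(1)\ge\delta/4$. Markov's inequality therefore costs only a factor $4/\delta$, and the result follows. ∎

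> **Summary**
> - Correlation with a fixed predictor gives most reachable states a nontrivial fit.
> - The fits at $o(n)$ roots confine about $(a-1)\rho n$ transitions to polylogarithmic lists.
> - Each such transition costs $(1-o(1))\ln n$ nats, for a total of about $H$.

## 6 Learning from Labeled Words

### 6.1 Preliminary Results

Let $\mathcal F_m$ be the set of functions computed by automata with at most $m$ states. We recall the classical count.

**Lemma 11 (description length).** *We have $\ln|\mathcal F_m|\le(a-1)m\ln m+O(m)$. There is a deterministic sequence $m_n=(\rho+o(1))n$ such that $f_\theta\in\mathcal F_{m_n}$ whp. The entropy of $f_\theta$ is at most $(1+o(1))H$.*

*Proof.* Number the reachable states in order of discovery from the start state. To specify the function, it suffices to give their number, their labels, which transitions are closing, and the targets of the at most $(a-1)m+1$ closing transitions. This proves the first claim.

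If $xn$ states are reachable, then Lemma 4 gives $x\le1-e^{-ax}+o(1)$ whp, so $x\le\rho+o(1)$. The entropy is thus at most $\ln2+\ln|\mathcal F_{m_n}|+o(1)\ln|\mathcal F_n|$. ∎

**Corollary 12 (rate-distortion function and approximate state complexity).** *Assume (1).*

1. *For fixed $\Delta\in[0,1/2]$, the infimum of $\mathbb I(\theta;\phi)$ over random predictors with $\mathbb E\operatorname{err}(\phi,\theta)\le\Delta$ is $(1-2\Delta+o(1))H$.*
2. *For all $\delta,\epsilon\in(0,1)$, whp no automaton with at most $(1-\epsilon)\rho n$ states has correlation at least $\delta$ with $\theta$.*

*Proof.* For the upper bound in part 1, let $\phi=f_\theta$ with probability $1-2\Delta$, and let $\phi=0$ otherwise.

For the lower bound, consider the event $\{\theta\in\mathcal T,\ \operatorname{cor}(\phi,\theta)\ge\delta\}$. It has probability at least $1-2\Delta-\delta-\epsilon$ under the joint law, and at most $e^{-(1-\epsilon)H}$ under the product of the marginals. The data processing inequality gives
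$$\mathbb I(\theta;\phi)\ge(1-2\Delta-\delta-\epsilon)(1-\epsilon)H-\ln2,$$
and $\delta,\epsilon$ are arbitrary.

For part 2, apply Theorem 10 with an arbitrarily small $\epsilon'<\epsilon$, and take a union bound over at most $e^{(1-\epsilon+o(1))H}$ functions. ∎

### 6.2 Main Results

Our lower bound allows the learner to choose each $X_t$, of any length, from its past observations and independent randomness. Random examples are a special case.

**Theorem 13 (nothing is learned below the threshold).** *Assume (1), and let $T\le(1-\epsilon)T^*$ for a fixed $\epsilon\in(0,1)$. For every learner which observes $T$ labels, possibly of adaptively chosen words, its output $\phi$ satisfies*
$$\operatorname{err}(\phi,\theta)\to\tfrac12\quad\text{in probability.}$$

*Proof.* Let $\mathbb Q$ be the law of the same experiment with the observed labels replaced by independent fair signs. Under $\mathbb Q$, the output is independent of $\theta$.

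Let $Z=\ln(d\mathbb P/d\mathbb Q)$. Under $\mathbb P$, this is a sum of $T$ iid terms, equal to $\ln(2q)$ for a flipped label and $\ln(2(1-q))$ otherwise. Each term has mean $C$ and finite variance. By Chebyshev's inequality, $Z\le(1-\epsilon/2)H$ whp.

Fix $\delta\in(0,1)$, and take $\mathcal T$ from Theorem 10 with any $\epsilon'<\epsilon/2$. Then
$$
\begin{aligned}
\mathbb P(\operatorname{cor}(\phi,\theta)\ge\delta)&\overset{(a)}\le\epsilon'+o(1)+e^{(1-\epsilon/2)H}\,\mathbb Q\big(\theta\in\mathcal T,\ \operatorname{cor}(\phi,\theta)\ge\delta\big)\\
&\overset{(b)}\le\epsilon'+o(1)+e^{-(\epsilon/2-\epsilon')H},
\end{aligned}
$$
where $(a)$ follows from the change of measure, and $(b)$ follows from Theorem 10 conditioned on $\phi$. Since $\epsilon'$ is arbitrary, the probability tends to zero. The same argument applies to $-\phi$. ∎

**Theorem 14 (error vanishes above the threshold).** *Assume (1), and let $T\ge(1+\epsilon)T^*$ for a fixed $\epsilon>0$. Let $\phi\in\mathcal F_{m_n}$ minimize the number of disagreements with $D_T$. Then*
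$$\operatorname{err}(\phi,\theta)\to0\quad\text{in probability.}$$
*When $q=0$, the same holds for any smallest automaton consistent with $D_T$.*

*Proof.* Fix a target error $\alpha>0$. Write $\mathrm{kl}$ for the binary KL divergence, so that $\mathrm{kl}(q\|1/2)=C$. Choose $\gamma,\delta>0$ small enough that $\gamma<\alpha(1-2q)$, $q+\gamma<(1-\delta)/2$, and
$$(1+\epsilon)\,\mathrm{kl}\Big(q+\gamma\,\Big\|\,\frac{1-\delta}2\Big)>C.$$
Call a function *plausible* if it disagrees with at most $(q+\gamma)T$ labels. Whp, $f_\theta$ is plausible and belongs to $\mathcal F_{m_n}$, in which case $\phi$ is plausible.

A function with correlation below $\delta$ disagrees with each label with probability at least $(1-\delta)/2$. By Chernoff's bound and Lemma 11, the probability that some such function in $\mathcal F_{m_n}$ is plausible is at most
$$\exp\Big((1+o(1))H-T\,\mathrm{kl}\Big(q+\gamma\,\Big\|\,\frac{1-\delta}2\Big)\Big)=o(1).$$

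The remaining functions are few. By Theorem 10 with parameter $\epsilon'$,
$$\mathbb E\Big[\mathbf 1\{\theta\in\mathcal T\}\,\big|\{g\in\mathcal F_{m_n}:\operatorname{cor}(g,\theta)\ge\delta\}\big|\Big]\le e^{(\epsilon'+o(1))H}.$$
Given $\theta$, Hoeffding's inequality shows that a function with error at least $\alpha$ is plausible with probability at most $\exp(-2T(\alpha(1-2q)-\gamma)^2)$. For all sufficiently small $\epsilon'$, the product of these two bounds vanishes. Hence $\mathbb P(\operatorname{err}(\phi,\theta)\ge\alpha)\le\epsilon'+o(1)$, and $\epsilon'$ is arbitrary.

When $q=0$ and $f_\theta\in\mathcal F_{m_n}$, a smallest consistent automaton computes one of the minimizers. ∎

We finally describe the optimal learner under log-loss. Its excess log-loss after $t$ examples is $\ell_t=\mathbb I(\theta;Y_{t+1}\mid D_t,X_{t+1})$.

**Corollary 15 (optimal learning curve).** *Assume (1). For each fixed $\epsilon>0$, we have $\ell_t\to C$ uniformly over $t\le(1-\epsilon)T^*$, and $\ell_t\to0$ uniformly over $t\ge(1+\epsilon)T^*$. Uniformly over $T$,*
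$$\mathbb I(\theta;D_T)=\min\{CT,H\}+o(H).$$

*Proof.* Let $\mu_t=\mathbb E[f_\theta(X_{t+1})\mid D_t,X_{t+1}]$. The optimal expected error is $\mathbb E(1-|\mu_t|)/2$, which is nonincreasing in $t$. By Theorems 13 and 14, $|\mu_t|$ tends in probability to $0$ in the first range and to $1$ in the second. The first claim follows from
$$\ell_t=\mathbb E\,h\Big(\frac{1+(1-2q)\mu_t}2\Big)-h(q).$$
The second follows from the identity $\mathbb I(\theta;D_T)=\sum_{t<T}\ell_t$ (see Jeon and Van Roy, 2024), together with the entropy bound of Lemma 11. ∎

### 6.3 Discussion

For a binary alphabet, $\rho\approx0.797$, and the noiseless threshold is about $0.797\,n\log_2n$. Condition (1) includes the uniform distribution on words of length at most $2\log_2n+O(1)$, as in the Abbadingo problems. It also includes arbitrarily long words.

Condition (1) cannot be weakened. If it fails, then along a subsequence some set of $N=O(n\ln n)$ words has probability at least a constant $\beta>0$. Words of probability at least $\beta/(2N)$ then have total mass at least $\beta/2$. After $T$ examples, a test word has already been seen with probability at least $\frac\beta2(1-e^{-T\beta/(2N)})$. Memorization therefore beats chance at every constant fraction of $T^*$.

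> **Summary**
> - The optimal error jumps from $1/2$ to $0$ at $T^*=(a-1)\rho n\ln n/(\ln2-h(q))$.
> - Adaptive queries do not lower the threshold, and empirical risk minimization attains it.

## 7 Conclusion

**Summary.** We determined the sample complexity of predicting a random automaton, for every fixed alphabet and noise level and under the weakest possible condition on word lengths. The transition is sharp because weak prediction and exact description require the same amount of information to leading order.

**Future Research.** Our analysis does not determine the width of the transition window. It also leaves open how closely a polynomial-time learner can approach $T^*$, and whether the same transition occurs for probabilistic automata, whose input distribution depends on the target.

## Appendix: Proof of Lemma 3

Let $t_1=\lceil2\log_an\rceil$. We use the following special case of Theorem 1 of Bordenave et al. (2019).

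> Let the rows of an $n\times n$ stochastic matrix $P$ be independent uniform permutations of fixed probability vectors. Suppose that all entries are multiples of $1/a$, and that all but $o(n)$ rows have $a$ nonzero entries. Then whp $P$ has a unique stationary distribution $\pi$, and $\max_u\sum_v|P^{t_1}(u,v)-\pi(v)|\to0$ in probability.

The walk on $\theta$ has this form once we condition on the multiset of entries in each row. The expected number of rows with fewer than $a$ nonzero entries is $O(1)$. Hence $\sum_v|p_{t_1}(v)-\pi(v)|\to0$ in probability. To pass from $t_1$ to $t_0$, we use a second moment calculation.

**Lemma 16 (meeting probability).** *For $t,t'\in\{t_0,t_1\}$,*
$$\mathbb E\sum_vp_t(v)p_{t'}(v)=\frac1n\Big(\frac a{a-1}+o(1)\Big).$$

*Proof.* Assume $t'\le t$. The left side is $\mathbb P(1\cdot W=1\cdot W')$ for independent uniform words of lengths $t$ and $t'$. Run $W$ and then $W'$, revealing each transition on first use. Call a revealed transition a *collision* if its target was already visited.

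Given the words, a collision occurs with probability $O(\ln^2n/n)$, and two occur with probability $o(1/n)$. Let $j$ be the length of the longest common prefix of the words. The probability that $j\ge t_0/2$ and a collision occurs is also $o(1/n)$. We discard these last two events.

The revealed graph is now a tree with at most one extra edge. As in Lemma 1, it has at most two paths of a given length between given states. A walk which enters a new state cannot return to an old one without a collision.

If $W'$ makes no collision, it can end at $1\cdot W$ only by using previously revealed transitions throughout. This contributes at most $2a^{-t'}=o(1/n)$.

Otherwise, $W$ visits distinct states $z_0,\dots,z_t$, and $W'$ makes one collision, at some step $t'-i$. Its last $i$ steps must use revealed transitions. The values $i\ge t_0/2$ contribute at most $O(\ln^2n/n)\cdot2a^{-t_0/2}=o(1/n)$.

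Suppose that $i<t_0/2$, so that $i<t-j$. After its last use of the collision edge, the walk follows a tree path of length at most $i$ to $z_t$. The target of that edge thus lies on the first walk, strictly after $z_j$. From there, the only revealed transitions continue along the first walk. The target must therefore be $z_{t-i}$, and the last $i$ letters of the two words must agree.

This event has probability at most $a^{-i}/n$. For each fixed $i$, its probability is $(1-o(1))a^{-i}/n$, because the words separate early and no earlier collision occurs with probability $1-o(1)$. These events are disjoint, and summing over $i$ gives the result. ∎

By Cauchy–Schwarz and Lemma 16,
$$\mathbb E\Big(\sum_v|p_{t_0}(v)-p_{t_1}(v)|\Big)^2\le n\,\mathbb E\sum_v\big(p_{t_0}(v)-p_{t_1}(v)\big)^2=o(1).$$
Hence $\sum_v|p_{t_0}(v)-\pi(v)|\to0$ in probability. The distance from $p_t$ to $\pi$ is nonincreasing in $t$, which proves the first claim of Lemma 3. The second follows from Markov's inequality, since $n\,\mathbb E\sum_vp_{t_0}(v)^2\le2+o(1)$. ∎
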